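# The Value of Nonsaturated Constraints in Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent linear optimization problem in $n\ge 2$ variables, posed on a compact convex set, receives $N$ constraints drawn independently from an arbitrary distribution. It is re-optimized whenever the new constraint cuts off the current solution. At most $M$ constraints can be kept, and eliminations must leave the current solution unchanged. For fixed $n$, we determine in two ranges of $M$ the order of the worst-case expected number of re-optimizations under the best elimination rule. Let $m=\lfloor n/2\rfloor$. The order is $\log^n N$ if $n\le M\le N^\alpha$ with $\alpha<1/3$. It is $\log N+\log^{m+1}(N/M)$ if $N^\alpha\le M\le N$ with $\alpha>(m+1)/(m+2)$. For $n=2$, the second formula holds for all $2\le M\le N$. For $n\ge3$, an intermediate range remains where we obtain only bounds.

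**Key Words.** Saturation, excess information, constraint elimination, linear programming, linear semi-infinite programming.

## 1. Introduction

A constraint which plays no role in the solution of an optimization problem can be deleted at no immediate cost, but it may be missed when the problem changes. This paper measures that loss when the change is the arrival of new constraints. Consider the consistent problem

$$\text{(P)}\qquad \inf\ c'x,\qquad \text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T,\qquad x\in X,$$

where $n\ge2$ and the compact convex set $X\subset\mathbb R^n$ represents the constraints which are never eliminated (e.g., bounds on the variables). The index set $T$ can be finite, as in linear programming (LP), or infinite. It carries a probability measure $\mu$ for which $t\mapsto(a_t,b_t)$ is measurable. We write $x\prec y$ if $(c'x,x_1,\dots,x_n)$ precedes $(c'y,y_1,\dots,y_n)$ lexicographically. For $S\subset T$, let $x(S)$ be the least point of $X$ satisfying the constraints indexed by $S$.

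A constraint is *saturated* if it is binding at some optimal solution. Goberna, Jornet, and Molina (Ref. 1) proved that deleting finitely many nonsaturated constraints from a solvable problem preserves its optimal set. With re-optimization in mind, they also studied when nonsaturation survives perturbations of $c$. Moreover, they suggested that algorithms should discard part of the nonsaturated constraints as they run (see also Refs. 2-3). One would then like to know which part, and what is gained by keeping the rest.

To make this precise, let $t_1,t_2,\dots$ be independent draws from $\mu$, as in the scenario approach (Ref. 4). An *elimination rule of capacity* $M$ starts with $S_0=\emptyset$ and, after seeing $t_k$, chooses $S_k$ such that

$$S_k\subset S_{k-1}\cup\{t_k\},\qquad |S_k|\le M,\qquad x^k:=x(S_k)=x(S_{k-1}\cup\{t_k\}).\tag{1}$$

Step $k$ is a *re-optimization* if $x^k\ne x^{k-1}$, i.e., if $x^{k-1}$ violates the new constraint. A *blind* rule knows only $X,c,N,M$ and the constraints drawn so far. An *informed* rule also knows P and $\mu$. We denote by $\rho_n(N,M)$ the infimum, over blind rules of capacity $M$, of the supremum, over P and $\mu$, of the expected number of re-optimizations in $N$ steps.

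Earlier work concerns the two extreme rules. If nothing is eliminated, the backwards analysis of Seidel (Ref. 5) gives $O(\log N)$ re-optimizations. If only the saturated constraints of a nondegenerate LP problem are kept and $\mu$ is uniform, the re-optimizations are the pivots of the random-edge simplex method on the dual problem. Their worst-case expected number has order $\log^2|T|$ for $n=2$ (Gärtner et al., Ref. 6), and at least $\log^n|T|$ in general (Milatz, Ref. 7). These bounds do not apply to rules which keep additional constraints. Limited storage has also been studied for streaming algorithms (Refs. 8-9), where the cost is the number of passes over the data.

Our main result, Theorem 6.1, concerns the intermediate capacities. With $n$ and $\alpha$ fixed and $m=\lfloor n/2\rfloor$, it gives

$$\rho_n(N,M)\asymp\begin{cases}\log^nN,& n\le M\le N^\alpha,\quad \alpha<1/3,\\[3pt] \log N+\log^{m+1}(N/M),& N^\alpha\le M\le N,\quad \alpha>\dfrac{m+1}{m+2}.\end{cases}$$

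Thus, in the worst case, keeping $N^{0.3}$ nonsaturated constraints saves at most a constant factor, however they are selected. In the second range, a vanishing fraction of the constraints suffices to lower the exponent from $n$ to $\lfloor n/2\rfloor+1$, and no rule lowers it further.

Section 3 contains an auxiliary estimate for the smallest capacity. The main arguments are in Section 4, which gives lower bounds for all rules, and in Section 5, which constructs a blind rule of optimal order for large capacities. We count only re-optimizations, not the work spent by a rule on its decisions.

## 2. Preliminaries

Throughout, $N\ge3$, logarithms are natural, and all selections are made measurably. Implicit constants depend only on $n$ and on the exponents $\alpha,h$ when these appear.

An index $t$ *cuts off* $x$ if $a_t'x<b_t$, and it *cuts* a set if it cuts off one of its points. We put $\nu(x)=\mu\{t\mid a_t'x<b_t\}$. If $S\subset S'$, then $x(S)\preceq x(S')$, with equality if and only if $x(S)$ satisfies $S'$. We write $x_Y(S)$ when $X$ is replaced by a compact convex set $Y$.

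The next two lemmas are standard (Refs. 5 and 10).

**Lemma 2.1.** Let $S\subset T$ be a fixed finite set.

(i) There exists $B\subset S$, called a *basis*, with $|B|\le n$ and $x(B)=x(S)$. Every $x\in X$ with $x\prec x(S)$ is cut off by a member of $B$.

(ii) The probability that $t_i$ cuts off $x(S\cup\{t_1,\dots,t_{i-1}\})$ is at most $n/i$.

**Proof.** (i) The convex set $\{x\in X\mid x\prec x(S)\}$ and the half-spaces indexed by $S$ have no common point. By Helly's theorem, the same holds for at most $n+1$ of these sets. The first set must be among them, because the half-spaces contain $x(S)$.

(ii) By (i), at most $n$ of the draws $t_1,\dots,t_i$ cut off the solution determined by $S$ and the other $i-1$ draws. The claim follows by symmetry. $\square$

**Lemma 2.2.** Fix a simplex containing $X$. For $1\le q\le N$, let $\Pi$ be the set of its points which satisfy $t_1,\dots,t_q$. Then $\Pi$ is a union of $O(q^m)$ simplices, called *cells*. With probability at least $1-1/N$, every cell is cut by a set of indices of measure $O(q^{-1}\log N)$.

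**Proof.** We use the following consequence of the upper bound theorem (Refs. 10-11): a polytope defined by $f$ inequalities in $\mathbb R^n$ has a triangulation with $O(f^m)$ simplices and no new vertices. This gives the cells.

For the second claim, we may assume $q\ge2n$. Each vertex of $\Pi$ is determined by $n$ of the $q+n+1$ inequalities and satisfies the remaining ones. Hence some vertex $x$ has $\nu(x)>\varepsilon$ with probability at most $(2q)^n e^{-\varepsilon q/2}$. This is at most $1/N$ for $\varepsilon=(4n+2)q^{-1}\log N$. Finally, an index which cuts a cell cuts off one of its at most $n+1$ vertices. $\square$

## 3. Complete Elimination

Here we consider the rule which keeps only a basis. To argue by induction, we define a *$d$-run* as the following data: a compact convex set $Y\subset X$ containing the feasible set of P, a stopping time $\zeta\in\{1,2,\dots,\infty\}$, and sets $S_k$, $k<\zeta$, determined by $t_1,\dots,t_k$ and satisfying (1) with $x_Y$ in place of $x$ and $M=d$. The set $S_0$ can be any set of at most $d$ indices.

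Given the first $s<\zeta$ draws, the remainder of a $d$-run is a $d$-run. Moreover, if $u\in S_s$, the sets $S_k\setminus\{u\}$ form a $(d-1)$-run on $\{x\in Y\mid a_u'x\ge b_u\}$, which ends when $u$ is eliminated or at time $\zeta$.

For $s<\zeta$, we define two stopping times:

- $\tau(s,\varepsilon)$ is the first $k\ge s$ such that $k=\zeta$ or $\nu(x^k)\le\varepsilon$.
- $\theta(s)$ is the first $k>s$ such that either $k=\zeta$, or $x^k\ne x^s$ and $S_s\cap\dots\cap S_k=\emptyset$.

Then

$$S_k\subset\{t_{s+1},\dots,t_k\}\quad\text{and}\quad x^k\succ x^s,\qquad\text{for }\theta(s)\le k<\zeta.\tag{2}$$

Consequently, as in the planar analysis of Refs. 6 and 12,

$$\text{if } r\le s \text{ and }\theta(s)<\zeta,\text{ then one of }t_{s+1},\dots,t_{\theta(s)}\text{ cuts off }x^r.\tag{3}$$

**Lemma 3.1.** There are constants $C_d$ such that $E\,\tau(0,\varepsilon)\le C_d/\varepsilon$ for every $d$-run and every $\varepsilon>0$.

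**Proof.** A $0$-run cannot survive a draw which cuts off $x^0$, so we can take $C_0=1$. Let $d\ge1$ and $K=dC_{d-1}+1$. Apply the induction hypothesis to each $u\in S_s$, and add the waiting time for a draw which cuts off $x^s$. This gives, for every $\varepsilon>0$,

$$E\,[\min\{\theta(s),\tau(s,\varepsilon)\}-s\mid t_1,\dots,t_s]\le K/\varepsilon.\tag{4}$$

It suffices to treat the case $\varepsilon<1$ and $\nu(x^0)\le2\varepsilon$. The general case then follows by summing over the thresholds $2^i\varepsilon$. Put

$$L_1=\lfloor 8K/\varepsilon\rfloor,\qquad L_2=\lfloor 1/(16\varepsilon)\rfloor,\qquad L=L_1+L_2,\qquad \beta=128K\varepsilon.$$

For a block of $L$ draws, let $G$ be the set of points $z=x_Y(S)$ such that $S$ is a subset of the block and $\nu(z)\le\beta$. Define a measure on $Y$ by $\omega(A)=E|G\cap A|$.

If $U$ is the set of positions in the block whose draws cut off $z\in G$, then $z$ is the solution determined by all the draws outside $U$. For a fixed $U$, such a point occurs with probability at most $\beta^{|U|}$. Hence

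$$\omega(Y)\le(1+\beta)^L\le \exp(1032K^2).$$

Let $\Phi(z)=\omega\{y\mid y\preceq z\}$ and $I(z)=\{y\succ z\mid\Phi(y)<\Phi(z)+1/16\}$. The pairs $\tilde y\preceq y$ in $I(z)$ have product measure at least $\omega(I(z))^2/2$ and at most $\omega(I(z))/16$. Thus $\omega(I(z))\le1/8$.

Consider a block starting after a time $s<\tau(0,\varepsilon)$, and put $r=s+L_1$. Each of the following events has conditional probability at most $1/8$; for (a) and (c), use (4) and Markov's inequality.

(a) $\min\{\theta(s),\tau(s,\varepsilon)\}>r$.

(b) One of $t_{r+1},\dots,t_{s+L}$ cuts off $x^0$.

(c) $r<\zeta$ and $\min\{\theta(r),\tau(r,\beta)\}>s+L$.

(d) The set $G$ of the block meets $I(x^s)$.

Suppose that none of them occurs and that $\tau(0,\varepsilon)>s+L$. Then $\theta(s)\le r$, while $\theta(r)>s+L$ by (3). Hence $k=\tau(r,\beta)\le s+L$. By (2), $x^k\in G$ and $x^k\succ x^s$. Therefore

$$\Phi(x^{s+L})\ge\Phi(x^k)\ge\Phi(x^s)+1/16.$$

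So each block, with conditional probability at least $1/2$, either reaches $\tau(0,\varepsilon)$ or raises $\Phi$ by at least $1/16$. It follows that $E\,\tau(0,\varepsilon)\le2(16\omega(Y)+1)L$, and $L\le9K/\varepsilon$. $\square$

**Proposition 3.1.** Starting from any basis, a rule which keeps only a basis makes $O(\log^nN)$ expected re-optimizations in $N$ steps.

**Proof.** We prove the bound $O(\log^dN)$ for $d$-runs, $d\le n$. The case $d=0$ is trivial.

Let $s_0=0$ and $s_{i+1}=\theta(s_i)$. Every re-optimization strictly between $s_i$ and $s_{i+1}$ belongs to the $(d-1)$-run of some $u\in S_{s_i}$. By induction, it is enough to show that the expected number of $i$ with $s_i<\min\{N,\zeta\}$ is $O(\log N)$.

Put $\tau_l=\tau(0,2^{-l})$ for $0\le l\le l^*:=\lceil\log_2N\rceil$, so that $\tau_0=0$. At most $l^*$ intervals $[s_{i-1},s_i]$ contain some $\tau_l$ in their interior. By (3), each relevant interval contained in $[\tau_l,\tau_{l+1}]$ requires a separate draw which cuts off $x^{\tau_l}$. By Wald's identity and Lemma 3.1, the expected number of these draws is at most $2^{-l}C_d2^{l+1}=2C_d$. Similarly, the intervals contained in $[\tau_{l^*},N]$ contribute at most $2^{-l^*}N\le1$. $\square$

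## 4. Lower Bounds

We construct problems one coordinate at a time, in the spirit of Refs. 7 and 13. The additional feature is that an improvement in one coordinate determines, almost at random, which constraints will matter for the next one. The construction must do this with few constraints, so that each relevant family is drawn often enough.

Fix an integer $Q\ge2$. Each *position* $i\in\{1,\dots,n\}$ is either *active*, with letters $1,\dots,Q$, or *idle*, with the single letter $1$. Positions $1$ and $n$ are active, and no two consecutive positions are idle. A *word* of length $i$ assigns letters to positions $1,\dots,i$.

Each position $i$ has a set $J_i$ of at most $g$ earlier active positions. For $i>1$, this set includes the last active position before $i$. The *label* $p(w)$ of a word $w$ of length $i-1$ is its restriction to $J_i$.

For every position $i$, label $p$, and letter $j$, we introduce the constraint

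$$x_i\ge\ell_{i,p}(x_1,\dots,x_{i-1})+j,$$

with index $(i,p,j)$. Here $\ell_{i,p}$ is affine, and it is zero for $i=1$. Starting with the empty word, we associate a point with each word by

$$\pi(wj)=\big(\pi(w),\ \ell_{i,p(w)}(\pi(w))+j\big).$$

We call this system a *ladder* if, for every $i$ and every word $w$ of length $i-1$,

$$\ell_{i,p(w)}(\pi(w))\ge0,\qquad \ell_{i,p(w)}(\pi(w))\ge\ell_{i,p}(\pi(w))+Q\quad\text{for all }p\ne p(w).\tag{5}$$

We take $c=(1,0,\dots,0)'$ and $X=[0,\Lambda]^n$. For large $\Lambda$ and every $S$, the $i$th coordinate of $x(S)$ is the maximum of $0$ and the right-hand sides of the constraints of $S$ in position $i$.

Every $S$ defines a word $w(S)$ as follows. Start with the empty word. As long as the current word $w$ has length $i-1<n$ and $S$ contains some index $(i,p(w),j)$, append the largest such $j$. By (5), $w(S)$ is the longest word $w$ for which $\pi(w)$ is an initial segment of $x(S)$. Thus $x(S)$ determines $w(S)$. Every rule therefore satisfies

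$$w(S_k)=w(S_{k-1}\cup\{t_k\}),\tag{6}$$

and every change of this word is a re-optimization.

**Lemma 4.1.** Consider a ladder with $h$ active positions and $Q=8MR$, where $R\ge2$ is an integer and

$$N\ge8hM^g(8R)^{g+h}.$$

For a suitable $\mu$, every informed rule of capacity $M$ makes at least $\frac12(\frac16\log R)^h$ expected re-optimizations in $N$ steps.

**Proof.** Put $\lambda_s=(8R)^{s-1}\lambda_1$. Give mass $\lambda_s/Q$ to each index in the $s$th active position. Give mass $\lambda_s$ to each index in the idle position immediately before it, if there is one. Normalization gives $1\le4Q^g\lambda_h$, whence $N\lambda_1\ge16hR$.

A *stage word* is the empty word or a word ending in an active position. Let $w$ be a stage word with $s-1<h$ active letters. We distinguish three kinds of indices.

- The *candidates* of $w$ are the $Q$ indices in the $s$th active position whose label agrees with $w$. Their total mass is $\lambda_s$.
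- The *key* of $w$ is the index in the intervening idle position, if any, whose label agrees with $w$. Its mass is $\lambda_s$.
- The *threats* to $w$ are the candidates of its proper stage prefixes. Their total mass is $\lambda_1+\dots+\lambda_{s-1}\le\lambda_s/(4R)$.

We say that $w$ is *fresh* at time $k$ if it is a prefix of $w(S_k)$ and $S_k$ contains none of its candidates. A word of length $n$ has no candidates.

Suppose that $w$ is fresh at some stopping time. By (6), it remains a prefix until a threat is drawn. So does its extension by the idle letter, once the key has been drawn.

For $r\le R$, let $A_r$ be the event that the key, if any, arrives before every candidate and threat, and that $r$ candidates then arrive before any threat. Its conditional probability is at least $\frac49\cdot\frac34=\frac13$. The letters $j_1,\dots,j_r$ of these candidates are independent and uniform. Hence $j_r$ exceeds all the preceding ones with probability

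$$\frac1Q\sum_{j=1}^Q\Big(\frac{j-1}Q\Big)^{r-1}\ge\frac1r-\frac1Q.$$

When both events occur, the word changes, and the stage word extending $w$ with the letter $j_r$ becomes a prefix. We call this a *success* if the new stage word is fresh.

The label of the next active position includes $j_r$. So each constraint stored just before this draw prevents freshness for at most one value of $j_r$. Therefore a success occurs at the $r$th candidate with conditional probability at least

$$\frac13\Big(\frac1r-\frac1Q\Big)-\frac MQ\ge\frac1{6r}.$$

Apply this argument to the empty word at time $0$, and then recursively at each success. Put $H=\sum_{r\le R}1/r$. The expected number of successes of length $n$ is at least $(H/6)^h$. They involve different words, so they are different re-optimizations.

There are at most $R^h$ such successes. All occur before the $(R+1)$th draw from position $1$, since these draws threaten every nonempty stage word. By Chernoff's inequality, that draw comes after time $N$ with probability at most $e^{-2hR}$. Restricting to $N$ steps therefore loses at most $(Re^{-2R})^h\le\frac12(H/6)^h$ in expectation. $\square$

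**Proposition 4.1.** Put

$$h_1=m+1,\qquad h_2=n-\lfloor(n-1)/4\rfloor,\qquad h_3=n.$$

Let $g\in\{1,2,3\}$ and $M\ge n$, and let $N/M^g$ exceed a suitable constant depending on $n$. There exist an LP problem on a box and a measure $\mu$ for which every informed rule of capacity $M$ makes $\Omega(\log^{h_g}(N/M^g))$ expected re-optimizations in $N$ steps. The problem can be chosen so that all its subproblems have unique optimal solutions.

**Proof.** By Lemma 4.1, applied with the largest possible $R$, it suffices to construct for every $Q$ a ladder with $h_g$ active positions and labels of at most $g$ letters. We use three operations. In each, $\Gamma$ is a sufficiently large number, chosen after the preceding positions have been fixed.

*Reading.* Suppose that an affine function $r$ takes at $\pi(w)$ a value $r_{p(w)}$ which depends only on the label, and that different labels give different values. Put

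$$\ell_{i,p}=\Gamma(2r_pr-r_p^2).$$

Its value at $\pi(w)$ is $\Gamma[r_{p(w)}^2-(r_p-r_{p(w)})^2]$, so (5) holds.

*Double reading.* Use the same labels and reading functions for an idle position $i$ and an active position $i+1$. At the points associated with words, $x_{i+1}-x_i+1$ equals the letter in position $i+1$. This single letter can therefore be read in position $i+2$.

*Extension.* Let positions $i-1$ and $i$ be active, and let $J_i=J_{i-1}\cup\{i-1\}$. Write the new labels as $(p,j)$ and put

$$\ell_{i,(p,j)}(x)=\Gamma\left[\frac2j-\frac{x_{i-1}-\ell_{i-1,p}(x)}{j^2}\right].$$

Let $w$ have label $(p_0,j_0)$. At $\pi(w)$, we have $x_{i-1}-\ell_{i-1,p}(x)\ge j_0$, with equality only for $p=p_0$. Moreover,

$$\frac2j-\frac{j_0}{j^2}=\frac1{j_0}-\frac{(j-j_0)^2}{j^2j_0}.\tag{7}$$

Thus (5) holds. The last coordinate of $\pi(wj_1)$ is $\Gamma/j_0+j_1$, which does not depend on $p_0$. For large $\Gamma$, it is an injective function of $(j_0,j_1)$. These two letters can therefore be read in position $i+1$.

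The first letter equals $x_1$, so it can be read in position $2$. From there on, repeat the following pattern. A double reading which would start in position $n$ is replaced by a reading.

| $g$ | Repeated pattern | Idle positions |
|---|---|---|
| 1 | double reading | even positions below $n$ |
| 2 | reading, extension, double reading | multiples of $4$ below $n$ |
| 3 | reading, extension | none |

In each case, the labels have at most $g$ letters and there are $h_g$ active positions.

Finally, there are only finitely many subproblems, and their feasible sets are polytopes. Replacing $c$ by $(1,\delta,\dots,\delta^{n-1})'$, with $\delta>0$ small, makes each $x(S)$ the unique optimal solution of its subproblem. $\square$

By Corollary 5.1 of Ref. 1, every nonsaturated constraint in these subproblems remains so under small perturbations of the cost vector. Hence the lower bounds do not depend on any instability of the classification.

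## 5. Selective Retention

The rule below maintains nested lists of promising cells, and it keeps a constraint when it cuts many cells of some list. As in the algorithms of Clarkson (Ref. 14), an initial sample guides the selection. The main point is that the lists rarely have to be changed.

**Proposition 5.1.** For every integer $h\ge m+1$, there is a constant $A=A(n,h)$ such that, if $M\le N$ and

$$M^{2-m/h}\ge AN\log N,$$

then

$$\rho_n(N,M)=O\big(\log N+\log^h(N/M)\big).$$

**Proof.** *The rule.* Keep the first $q=\lfloor M/2\rfloor$ draws, and let $Z_0$ be the list of cells given by Lemma 2.2. Let $D$ be the least positive integer with $D^h\ge|Z_0|$. Then $D=O(M^{m/h})$.

We maintain lists $Z_0\supset Z_1\supset\dots\supset Z_{h-1}$. To *build* $Z_{j+1}$ at time $k$, order the cells $\Delta\in Z_j$ by the points $x_{X\cap\Delta}(S_k)$, placing last the cells for which this point does not exist. Then take the first $D^{h-j-1}$ cells, or all of them if there are fewer. If $Z_j$ covers $x^k$, the first cell contains $x^k$, so $Z_{j+1}$ also covers $x^k$.

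Build all the lists at time $q$. For the current lists, put

$$W_j=\{t\in T\mid t\text{ cuts at least }D^{h-j-1}/n\text{ cells of }Z_j\}.$$

At step $k>q$, keep $t_k$ if and only if it belongs to $W_0\cup\dots\cup W_{h-1}$. Previously kept constraints remain. Then find the largest $j$ such that $Z_j$ covers $x^k$, and rebuild $Z_{j+1},\dots,Z_{h-1}$ in this order.

After each step, $Z_{h-1}$ covers the current solution, and $W_{h-1}$ contains every index which cuts one of its cells. Thus a draw which cuts off the current solution is always kept, and the equality in (1) holds.

If the capacity is about to be exceeded, switch permanently to keeping only a basis. We analyze the process without this switch and show that the switch is unlikely.

*Storage.* Condition on the first $q$ draws, and assume that every cell is cut by a set of measure at most $\eta=O(M^{-1}\log N)$, as in Lemma 2.2. The exceptional case contributes at most $1$ to the expected number of re-optimizations.

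Since $|Z_j|\le D^{h-j}$, Markov's inequality gives $\mu(W_j)\le nD\eta$. The number of draws kept after time $q$ is therefore dominated by a binomial variable with mean at most

$$NhnD\eta=O(NM^{m/h-1}\log N).$$

For large $A$, this mean is at most $M/12$. The capacity is then exceeded with probability at most $2^{-M/2}\le1/N$, which again contributes at most $1$.

*A comparison sequence.* Suppose that $Z_j$ is built at time $s$, and let $W$ be the resulting set $W_j$. For $s\le k\le N$, define

$$U_k=S_s\cup\{t_{s+1},\dots,t_k\}\cup\{t_i\mid k<i\le N,\ t_i\notin W\},\qquad y^k=x(U_k).$$

These points depend on future draws and are used only in the analysis. The sets $U_k$ increase with $k$. Up to and including the step at which $Z_j$ is next rebuilt, every draw in $W$ is kept, so that

$$S_k\subset U_k,\qquad U_k\setminus S_k\subset T\setminus W.\tag{8}$$

If $y^k\ne y^{k-1}$, then $t_k$ cuts off the solution determined by

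$$S_s\cup\{t_{s+1},\dots,t_{k-1}\}\cup\{t_i\mid k<i\le N,\ t_i\notin W\}.$$

That solution lies in a cell and is independent of $t_k$, so this event has probability at most $\eta$. It also has probability at most $n/(k-s)$, by Lemma 2.1(ii) applied conditionally on the draws after time $k$. Given $t_1,\dots,t_s$, the expected number of changes of $y^k$ is therefore at most

$$\sum_{i=1}^N\min\Big\{\eta,\frac ni\Big\}\le\sum_{i=1}^N\frac{n+1}{i+1/\eta}\le(n+1)\log(1+N\eta)=:\gamma.\tag{9}$$

*Rebuilding.* Let $j<h-1$. Suppose that $Z_{j+1}$ is built at a time $k\ge s$ and next rebuilt at time $l$, and that $Z_j$ is not rebuilt during $(s,l]$. We claim that $y^l\ne y^k$.

Assume the contrary. By (8), $x^l\preceq y^l=y^k$. The point $x^l$ satisfies $S_k$ and lies in a cell of $Z_j$, but in none of the cells selected at time $k$. Hence exactly $D^{h-j-1}$ cells were selected, and each selected cell $\Delta$ satisfies

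$$x_{X\cap\Delta}(S_k)\prec x^l\preceq y^k.$$

By Lemma 2.1(i), each of these points is cut off by a member of a fixed basis of $U_k$. Such a member is not in $S_k$, so it is not in $W$, by (8). It therefore cuts fewer than $D^{h-j-1}/n$ cells of $Z_j$. Since the basis has at most $n$ members, they cannot account for all the selected cells. This proves the claim.

By (9), each build of $Z_j$ gives rise, in conditional expectation, to at most $1+\gamma$ builds of $Z_{j+1}$. Since $Z_0$ is built once, $Z_{h-1}$ is built at most $(1+\gamma)^{h-1}$ times in expectation.

*Re-optimizations.* Now take $j=h-1$. While $Z_{h-1}$ covers $x^k$, this point satisfies every constraint outside $W$. Thus $x^k=y^k$, by (8). A re-optimization at step $k+1$ then gives

$$y^{k+1}\succeq x^{k+1}\succ y^k.$$

By (9), the expected number of re-optimizations after time $q$ is at most $(1+\gamma)^h$. Those up to time $q$ contribute $O(\log N)$, by Lemma 2.1(ii). The result follows because $\gamma=O(1+\log(N/M)+\log\log N)$. $\square$

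For $n\ge3$, Proposition 5.1 fails if a draw is allowed to be an arbitrary convex constraint, as the next example shows.

**Example 5.1.** The proof of Lemma 4.1 does not use that the functions $\ell_{i,p}$ are affine. Make every position active, take the preceding letter as label, and define

$$r_1=x_1,\qquad \ell_{i,p}=\Gamma\Big(\frac2p-\frac{r_{i-1}}{p^2}\Big),\qquad r_i=x_i-\max_p\ell_{i,p}.$$

By induction, each $r_i$ is concave, so all the constraints are convex. By (7), condition (5) holds for large $\Gamma$, and $r_i(\pi(w))$ is the $i$th letter of $w$. Here $g=1$ and $h=n$. Hence, for large $N/M$, every rule needs $\Omega(\log^n(N/M))$ expected re-optimizations.

For finite $T$, an informed rule attains the exponent $m+1$ with a smaller capacity.

**Proposition 5.2.** Let $T$ be finite, $\alpha>m/(m+1)$, and $M\ge\max\{n,N^\alpha\}$. Some informed rule of capacity $M$ makes $O(\log^{m+1}N)$ expected re-optimizations in $N$ steps.

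**Proof.** Let $u$ be a tuple of $j\le m$ indices. Let $\psi_q(u)$ be the probability that some point of $X$ satisfies $q$ independent draws and is cut off by every member of $u$ and by each of $m+1-j$ further draws. Put $\psi(u)=\sum_{q=0}^N\psi_q(u)$.

For $j<m$, the value $\psi(u)$ is the mean of $\psi(u,t)$ over $t$. Moreover, Lemma 2.2 gives

$$\psi_q(\emptyset)\le\frac1N+O\big(q^m(q^{-1}\log N)^{m+1}\big),\qquad 1\le q\le N,$$

so $\psi(\emptyset)=O(\log^{m+2}N)$.

Let $\kappa=N^{1/(m+1)}$. For $0\le j\le m$, we maintain a family $V_j$ of at most $n^j$ tuples of length $j$, each with $\psi(u)\le\kappa^j\psi(\emptyset)$. The family $V_0$ consists of the empty tuple. For $j<m$, put

$$W_j=\{t\mid\psi(u,t)>\kappa^{j+1}\psi(\emptyset)\text{ for some }u\in V_j\},\qquad z^j=x\big(S_k\cup(T\setminus W_j)\big).$$

By Markov's inequality, $\mu(W_j)\le n^j/\kappa$. To build $V_{j+1}$, choose a basis of the system defining $z^j$, let $B_j$ be its part outside $W_j$, and set $V_{j+1}=V_j\times B_j$. Whenever $z^j$ changes, rebuild $V_{j+1},\dots,V_m$.

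Keep a draw permanently in either of the following cases:

(a) It belongs to some $W_j$.

(b) It cuts off a point of $X$ which satisfies all the earlier draws made since the last build of $V_m$, and which is cut off by every member of some tuple of $V_m$.

While $V_j$ is fixed, $z^j$ is the solution determined by a fixed finite system and all the draws since $V_j$ was built. By Lemma 2.1(ii), it changes $O(\log N)$ times in conditional expectation. Hence $V_m$ is built $O(\log^mN)$ times in expectation.

Let $s\le k$ be the time of the last build of $V_m$. We have $x^k\preceq z^j$ for every $j$. If equality holds for some $j$, every index which cuts off $x^k$ belongs to $W_j$. Otherwise, $x^k$ is cut off by a member of each $B_j$, and hence by every member of some tuple of $V_m$. In either case, if any of $t_{s+1},\dots,t_{k+1}$ cuts off $x^k$, the first such draw is kept.

It follows that the equality in (1) holds and that $x^k=x(S_s\cup\{t_{s+1},\dots,t_k\})$. Lemma 2.1(ii) now gives $O(\log N)$ expected re-optimizations per build of $V_m$.

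After one build, the expected number of draws kept under (b) for a tuple $u$ is at most $\psi(u)$. Thus the expected total number of kept draws is

$$O\big(N/\kappa+\kappa^m\log^{2m+2}N\big)=O\big(N^{m/(m+1)}\log^{2m+2}N\big).$$

If the capacity is about to be exceeded, switch to keeping only a basis. By Markov's inequality, this has probability $O(N^{-\delta})$ for some $\delta=\delta(n,\alpha)>0$. By Proposition 3.1, the switch adds $O(1)$ expected re-optimizations. $\square$

## 6. Trade-Off

We can now combine the upper and lower bounds.

**Theorem 6.1.** Let $n\ge2$ and $m=\lfloor n/2\rfloor$. The following statements hold for large $N$, with constants depending only on $n$ and $\alpha$.

(i) If $0<\alpha<1/3$ (or $0<\alpha<1/2$, when $n\le4$) and $n\le M\le N^\alpha$, then

$$\rho_n(N,M)\asymp\log^nN.$$

(ii) If $(m+1)/(m+2)<\alpha<1$ and $N^\alpha\le M\le N$, then

$$\rho_n(N,M)\asymp\log N+\log^{m+1}(N/M).$$

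The lower bounds hold even for informed rules and LP problems on a box.

**Proof.** (i) The upper bound is Proposition 3.1. The lower bound is Proposition 4.1 with $g=3$, or with $g=2$ when $n\le4$.

(ii) The upper bound is Proposition 5.1 with $h=m+1$. For the term $\log N$ of the lower bound, minimize $x_1$ on $[0,N]^n$ subject to $x_1\ge t$, with $t$ uniform on $\{1,\dots,N\}$. Every strict record among the draws is a re-optimization, and the expected number of records is at least $\sum_{r\le N}(1/r-1/N)$. This suffices when $N/M$ is bounded. Otherwise, Proposition 4.1 with $g=1$ gives the second term. $\square$

**Corollary 6.1.** For large $N$ and all $2\le M\le N$,

$$\rho_2(N,M)\asymp\log N+\log^2(N/M).$$

**Proof.** The proof of the lower bound in Theorem 6.1(ii) is valid for every $M$. For the upper bound, use Proposition 3.1 if $M\le N^{3/4}$, and Theorem 6.1(ii) otherwise. $\square$

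The next corollary tells how much excess information is needed to do as well, up to a constant factor, as the rule which eliminates nothing.

**Corollary 6.2.** Let $n\ge2$ be fixed and $n\le M=M(N)\le N$. Then $\rho_n(N,M)=O(\log N)$ if and only if

$$\log(N/M)=O\big((\log N)^{1/(m+1)}\big).$$

**Proof.** Necessity follows from Proposition 4.1 with $g=1$. Conversely, the condition implies $M=N^{1-o(1)}$, so Theorem 6.1(ii) applies. $\square$

For informed rules on problems with three variables and finite $T$, Propositions 3.1, 4.1, and 5.2 locate the transition exactly. With capacity $\lfloor N^\alpha\rfloor$, the worst-case order is $\log^3N$ for $0<\alpha<1/2$ and $\log^2N$ for $1/2<\alpha<1$. For blind rules and $n\ge3$, we have not determined the order between the two ranges of Theorem 6.1. There we have only the bounds of Propositions 3.1, 4.1, and 5.1.
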